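# The Limits of Taming the Factor Zoo: a Two-Pass Barrier and a Conditional Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many relevant controls a test of a new factor can tolerate. We study i.i.d. Gaussian economies with $T$ periods, $n\le T/20$ test assets, and $p\ge T$ controls. The stochastic discount factor (SDF) and the new factor each load on at most $s$ controls, where $s\log p\le n$ and $s\log p=o(T)$. The factor covariance matrix has eigenvalues in a sufficiently wide fixed range, and the test assets replicate the new factor's innovation up to diversifiable noise.

Suppose $n\asymp T$ and $s\le p^{1/2-\epsilon}$. Once $s\log p\gg\sqrt T$, no estimator of the new factor's SDF loading based on first-pass means and covariances is uniformly root-$T$ consistent, whatever its second pass. An exhaustive search on the full data remains root-$T$ consistent. For general $n$, a polynomial-time estimator attains the rate $T^{-1/2}+s\log p\,\sqrt n/T^{3/2}$. Under a hardness hypothesis for sparse principal components, no polynomial-time estimator improves this rate when $p$ is polynomial in $T$ and $T^{1+\epsilon}/\sqrt n\le s\le p^{1/2-\epsilon}$.

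## 1 Introduction

A proposed factor adds to our understanding of asset prices if it enters the SDF after the existing factors have been controlled for. Feng, Giglio, and Xiu (2020), henceforth FGX, test this in two passes. The first computes covariances between returns and factors. The second selects controls by double-selection LASSO and runs a cross-sectional regression. Their Internet Appendix (Feng et al., 2019) establishes root-$T$ inference when

$$s^2T^{1/2}(n^{-1}+T^{-1})\log(n\vee p\vee T)\to0,$$

which requires $s=o(T^{1/4})$. It also notes that other selection methods could replace the LASSO. We ask how much can be gained by changing the second pass, and how much more by leaving the two-pass design altogether.

We obtain three results in the Gaussian model of Section 2.1. Both lower bounds assume $s\le p^{1/2-\epsilon}$.

First, the first pass discards information that no second pass can recover. When $n$ is proportional to $T$ and $s\log p\ge\sqrt T$, every two-pass estimator has worst-case error of order at least $s\log p/T$. This result involves no computational assumption. The reason is that a useless factor of unit variance has an in-sample projection on the returns of squared length about $n$. So does a factor of variance $n/T$ that the returns span almost perfectly. We construct economies in which the two projections have exactly the same distribution, and we hide the spanned factor in a sparse combination of controls.

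Second, the discarded information is useful. A polynomial-time estimator is root-$T$ consistent when $s\log p\le n$ and $s\log p\lesssim T/\sqrt n$. With $n=T^{2/3}$, this allows $s\log p$ as large as $T^{2/3}$. As a benchmark, an exhaustive search removes the second restriction.

Third, that restriction has a computational explanation. We turn any estimator with a better rate into a test for a sparse principal component, in a range where low-degree polynomial tests provably fail. If this detection problem is hard, our polynomial-time rate is optimal up to constants for $s\ge T^{1+\epsilon}/\sqrt n$ and polynomially large $p$.

Our paper relates to several strands of literature. In asset pricing, Borri et al. (2026) replace the LASSO with forward selection, while Anatolyev and Mikusheva (2022) and Giglio et al. (2021) develop estimators for weak factors. These papers analyze particular procedures. We know of no earlier lower bound that separates two-pass or polynomial-time estimators of an SDF loading from unrestricted ones.

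In high-dimensional statistics, Ren et al. (2015) and Cai and Guo (2017) show that an error of order $s\log p/T$ is unavoidable for a precision matrix entry and a regression coefficient. We borrow their device of two small perturbations on a common support whose product moves the target. Their barrier binds all estimators, whereas ours can be crossed. Xie and Huang (2026) give evidence of computational barriers for tests of linear functionals in sparse regression, using sparse canonical correlation analysis. We start instead from negatively spiked sparse principal components, studied by Brennan and Bresler (2020) and applied to sparse prediction by Kelner et al. (2024) and Buhai et al. (2024).

Section 2 presents the model and the results, and Section 3 concludes. Appendix A constructs the least favorable economies. Appendix B contains the proofs.

## 2 Methodology

### 2.1 Model Setup

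We observe i.i.d. Gaussian vectors $(r_t,g_t,h_t)$ for $t\le T$. Here $r_t\in\mathbb R^n$ contains returns, $g_t\in\mathbb R$ is the new factor, and $h_t\in\mathbb R^p$ contains the controls. Factor means are unrestricted, and every nonzero zero-cost portfolio has positive variance. Write $v_t=(g_t,h_t^\intercal)^\intercal$. Expected returns satisfy

$$\mathrm E(r_t)=\iota_n\gamma_0+C_g\lambda_g+C_h\lambda_h,$$

where $C_g=\mathrm{Cov}(r_t,g_t)$, $C_h=\mathrm{Cov}(r_t,h_t)$, and $\iota_n$ is a vector of ones. The target is $\lambda_g$, and $\lambda=(\lambda_g,\lambda_h^\intercal)^\intercal$. The innovation $z_t$, with variance $\sigma_z^2$, is the residual in the projection

$$g_t-\mathrm Eg_t=\eta^\intercal(h_t-\mathrm Eh_t)+z_t .$$

Fix a constant $K\ge1$.

**Assumption 1** (Sparsity)**.** *$\|\lambda_h\|_0\le s$ and $\|\eta\|_0\le s$, where $s\ge1$.*

**Assumption 2** (Conditioning)**.** *The eigenvalues of $\mathrm{Var}(v_t)$ lie in $[1/K,K]$, and $\|\lambda\|\le K$.*

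**Assumption 3** (Replication)**.** *Some portfolio $w$ with $w^\intercal\iota_n=0$ satisfies $w^\intercal(r_t-\mathrm Er_t)=z_t+e_t$, where $\mathrm{Cov}(e_t,v_t)=0$ and $\mathrm{Var}(e_t)\le K/n$.*

Assumption 3 identifies the target, since $\lambda_g=w^\intercal\mathrm E(r_t)/\sigma_z^2$. FGX work with the residual $C_e$ in $C_g=\iota_n\xi+C_h\chi+C_e$. If $C_e$ is exactly orthogonal to $(\iota_n:C_h)$, their bounds (B.6) and (B.7) give Assumption 3 with $w=\sigma_z^2C_e/\|C_e\|^2$. They require only approximate orthogonality, and they allow dependent, non-Gaussian data. We place no other restriction on loadings or on the return covariance matrix. Neither model contains the other.

Let $\mathcal P$ be the class of economies satisfying Assumptions 1–3. All limits are taken as $T\to\infty$ under the next condition.

**Assumption 4** (Dimensions)**.** *$p\ge T$, $\;s\log p\le n\le T/20$, and $s\log p=o(T)$.*

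We write

$$S=s\log p,\qquad \Delta=\frac ST\sqrt{\frac nT}.$$

We do not impose the sparse eigenvalue condition that FGX place on the sample version of $C_h$. Together with their moment bounds, it excludes a large sparse zoo.

**Proposition 1.** *Suppose there is one new factor and $\sigma_z^2$ is bounded away from zero. Then Assumptions B.3 and B.5 of Feng et al. (2019) imply $p=O(s)$.*

### 2.2 The Limit of Two-Pass Methods

**Definition 1** (Two-Pass Estimators)**.** A two-pass estimator is any function, possibly randomized, of the series $(r_t,g_t)_{t\le T}$, the sample mean of $h_t$, and the full-sample covariances of $h_t$ with $r_t$ and $g_t$.

The definition covers every OLS, GLS, or penalized regression of average returns on covariances. It allows any selection or tuning rule based on these statistics, including best subset selection. It excludes tuning by time-series cross-validation, which falls under Section 2.4.

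**Theorem 1.** *Fix $\kappa\in(0,1/20]$, $\epsilon\in(0,1/2)$, and $K\ge5/\kappa$. Suppose Assumption 4 holds, $n\ge\kappa T$, $s\le p^{1/2-\epsilon}$, and $S\ge\sqrt T$. There is $c=c(\kappa,\epsilon)>0$ such that every two-pass estimator satisfies*

$$\limsup_{T\to\infty}\ \inf_{P\in\mathcal P}P\big(|\widehat\lambda_g-\lambda_g|\le\rho c\Delta\big)\le\rho\qquad\text{for all }\rho\in(0,1).$$

Here $\Delta\asymp S/T$. Hence, if $S/\sqrt T\to\infty$, an interval of length $O(T^{-1/2})$ around any two-pass estimator has worst-case coverage tending to zero.

### 2.3 Estimation with the Full Data

Let $k=n-1$. Let $Q$ be an $n\times k$ matrix whose columns are orthonormal and orthogonal to $\iota_n$, and put $x_t=Q^\intercal r_t$. Take four disjoint blocks of $N+1$ periods, where $N=\lfloor T/4\rfloor-1$.

For a linear function $\ell$ of $(x_t,v_t)$, let $\ell^{(j)}$ be the vector of its demeaned values in block $j$, divided by $\sqrt N$. Write $\langle\ell,\ell'\rangle_j=\ell^{(j)\intercal}\ell'^{(j)}$ and $|\ell|_j=\|\ell^{(j)}\|$. Within a block, $\bar x$, $\widehat\Sigma_x$, and $\widehat C$ denote the sample versions of $\mathrm Ex_t$, $\mathrm{Var}(x_t)$, and $\mathrm{Cov}(x_t,v_t)$, with divisor $N$ for covariances.

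The estimator takes $K$ and $s$ as inputs and proceeds as follows.

(1) In block 1, let $\widetilde\lambda$ minimize $\|\widehat\Sigma_x^{-1/2}(\bar x-\widehat C\vartheta)\|$ over $\Theta=\{\vartheta:\|\vartheta\|\le K,\ \|\vartheta\|_1\le K\sqrt{2s}\}$.

(2) In block 2, form the portfolio $q=\widehat\alpha^\intercal x$ that exploits the remaining pricing errors:

$$\widehat\alpha=\widehat\Sigma_x^{-1}\Big(\frac{N-k-1}{N}\,\bar x-\widehat C\widetilde\lambda\Big).$$

(3) From block 1, choose a preliminary innovation $\widehat z$, a set $\mathcal D$ of possible errors, and a tolerance $\tau$ in one of two ways.

- *Convex version.* Let $\widehat z=g-\widehat\eta^\intercal h$, where $\widehat\eta$ is the time-series LASSO estimate. Set $\mathcal D=\{\vartheta^\intercal h:\|\vartheta\|_1\le s\sqrt{\log p/T}\}$ and $\tau=T^{-1/2}+S/T$.
- *Exhaustive version.* Let $\mathcal Z$ contain all $\ell=g-\vartheta^\intercal h$ with $\|\vartheta\|_0\le s$, $\|\vartheta\|\le K$, and $\min_u|\ell-u^\intercal x|_1^2\le2K/n$. Pick any $\widehat z\in\mathcal Z$, and set $\mathcal D=\widehat z-\mathcal Z$ and $\tau=n^{-1/2}$. If $\mathcal Z$ is empty, report zero.

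(4) For $y\in\{q,g\}$, let $\widehat\omega$ minimize

$$\sup_{\ell\in\mathcal D}\big|\langle\ell,y\rangle_3-\omega^\intercal\ell^{(4)}\big|+\tau\|\omega\|,\tag{1}$$

and set $\widehat\Gamma(y)=\langle\widehat z,y\rangle_3-\widehat\omega^\intercal\widehat z^{(4)}$.

(5) Report $\widehat\lambda_g=\widetilde\lambda_g+\widehat\Gamma(q)/\max\{\widehat\Gamma(g),1/K\}$.

Step (4) follows the minimax linear approach of Donoho (1994) and the residual balancing of Athey et al. (2018).

**Theorem 2.** *Under Assumption 4, uniformly over $\mathcal P$:*

*(a) the convex version runs in polynomial time and satisfies $\widehat\lambda_g-\lambda_g=O_p(T^{-1/2}+\Delta)$;*

*(b) the exhaustive version satisfies $\widehat\lambda_g-\lambda_g=O_p(T^{-1/2})$.*

Part (a) improves on the familiar remainder $S/T$ because that error is incurred only on the portfolio $q$, whose volatility is of order $\sqrt{n/T}$. Part (b) searches for sparse factor combinations that the returns nearly span, a property that first-pass statistics need not reveal.

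### 2.4 The Computational Threshold

We count real arithmetic operations and draws from explicit one-dimensional distributions as elementary steps.

**Definition 2** (Spike Detection)**.** In the problem $\mathsf{Spike}(b)$, one observes a $T\times m$ matrix $Y$. Under the null, its entries are independent standard normal. Under the alternative, $\theta\in\mathbb R^m$ equals $s^{-1/2}$ on a uniformly chosen set of $s$ coordinates and zero elsewhere. Given $\theta$, the rows are independent, and row $t$ has distribution $\mathcal N(0,\mathbb I+(b_t-1)\theta\theta^\intercal)$, where

$$b_t=b\ \text{ for }t\le k,\qquad b_t=1/T\ \text{ for }t>k.$$

**Theorem 3.** *Fix $\kappa\in(0,1]$, $\epsilon\in(0,1/2)$, and $K\ge5/\kappa$. Suppose Assumption 4 holds, $s\le p^{1/2-\epsilon}$, and $1\vee(\kappa T/n)\le b\le T/n$. Let $m=\lceil p^{1-\epsilon}\rceil$.*

*There is $c=c(\kappa,\epsilon)>0$ such that, for every estimator $\widehat\lambda_g$ and every $\rho\in(0,1)$, some test for $\mathsf{Spike}(b)$ has size at most $\rho+o(1)$ and power at least*

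$$\inf_{P\in\mathcal P}P\big(|\widehat\lambda_g-\lambda_g|\le\rho c\Delta\big)-o(1).$$

*The test evaluates the estimator once and otherwise runs in polynomial time.*

Theorem 3 is unconditional. To obtain a computational lower bound from it, we need an unproved hypothesis. Put $A=n(b-1)^2+T$.

**Hypothesis 1** (Hardness of Detection)**.** *Suppose that, for some $\epsilon>0$, $T^\epsilon A\le s^2\le T^{-\epsilon}m$ and $m\le T^{1/\epsilon}$. Then, for every polynomial-time test for $\mathsf{Spike}(b)$, the sum of the two error probabilities has limit superior at least $1/2$.*

When $b=1$, the first $k$ rows are uninformative. The hypothesis is then a version, with nonnegative $\theta$, of the negative-spike hardness assumption of Kelner et al. (2024) and Buhai et al. (2024). When $b>1$, it extends that assumption by adding positively spiked rows. The following calculation supports both cases. It follows the method of Bandeira et al. (2020).

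**Proposition 2.** *Suppose $s^2\le m$. Every polynomial $\varphi(Y)$ of degree at most $s/\sqrt{2A}$ satisfies*

$$(\mathrm E_1\varphi-\mathrm E_0\varphi)^2\le(3s^2/m)\,\mathrm{Var}_0(\varphi),$$

*where the subscripts $0$ and $1$ refer to the null and the alternative.*

**Corollary 1.** *Suppose Hypothesis 1 and Assumption 4 hold, $K\ge5$, $p\le T^{1/\epsilon}$, and $T^{1+\epsilon}/\sqrt n\le s\le p^{1/2-\epsilon}$. Then there is $c>0$ such that every polynomial-time estimator satisfies*

$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}P\big(|\widehat\lambda_g-\lambda_g|>c\Delta/4\big)\ge1/4 .$$

*If $n\ge\kappa T$ and $K\ge5/\kappa$, only the case $b=1$ of the hypothesis is needed.*

The threshold $T/\sqrt n$ decreases with the number of assets. This is a worst-case statement: the replicating portfolio may need all $n$ assets, and a larger span gives a sparse factor more room to hide.

## 3 Conclusion

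In our model, with $n\asymp T$ and a sufficiently large zoo, no second pass delivers root-$T$ estimation beyond $s\asymp\sqrt T/\log p$. The full data do, but under Hypothesis 1 no fast algorithm gains a power of $T$.

Our upper bounds are rates for Gaussian data, and they do not supply a limit distribution. We do not treat $n>T/20$, and we do not show that a two-pass estimator attains the bound in Theorem 1.

## Appendix A Least Favorable Economies

Take $\kappa,\epsilon,b,m$ as in Theorem 3. For a constant $c$ fixed in Appendix B.1, put

$$b'=b-1/T,\qquad a=\sqrt{cS/n},\qquad\phi=\sqrt{cS/T},\qquad\delta=a\phi/b'.$$

Since $b'\le T/n$, we have $\delta\ge c\Delta$. We write $\mathbb P_F$ for the projection on the columns of a matrix $F$, and $F_1$ for its first column.

### A.1 Constructing the Data-Generating Process

(1) Draw a $T\times k$ matrix $F$, with rows $f_t^\intercal$, and a vector $\psi\in\mathbb R^k$ from the joint density proportional to

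$$\exp\Big\{-\frac12\|F\|_{\mathrm F}^2-\frac1{2b'}\|F\psi\|^2+\frac a{b'}\iota_T^\intercal F\psi\Big\}.\tag{A.1}$$

(2) Set $g_t=f_{t1}$ and $r_t=\sqrt n\,QDf_t$, where $D=\mathrm{diag}(1,\phi,\dots,\phi)$.

(3) Independently, draw $U$ uniformly on $[-1,1]$. Draw $\theta\in\mathbb R^p$ equal to $s^{-1/2}$ on a uniformly chosen set of $s$ coordinates and zero elsewhere.

(4) With independent standard normal $\zeta_{0t}\in\mathbb R$ and $\zeta_t\in\mathbb R^p$, set

$$y_t=\psi^\intercal f_t-U\phi g_t+T^{-1/2}\zeta_{0t},\qquad h_t=\theta y_t+(\mathbb I-\theta\theta^\intercal)\zeta_t .$$

The parameters of the economy are $(\psi,\theta,U)$. Given these, the data are i.i.d. Gaussian, $\psi$ is proportional to the tangency portfolio of $f_t$, and $\lambda_g=U\delta$.

The density (A.1) is the key to the construction. Given $F$, it centers $\psi$ at a multiple of the regression of ones on returns (Britten-Jones, 1999), with a covariance matrix of the form used by Zellner (1986). The centered payoff $F\psi$ is then isotropic on the span of the returns, as the projection of a useless factor would be.

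### A.2 Simulating the Data from a Detection Problem

Given an input $Y$ for $\mathsf{Spike}(b)$, the following steps generate a data set without using $\theta$.

(1) Draw $F$ and $U$ as above, discard $\psi$, and form $(r_t,g_t)$. Choose an orthogonal $T\times T$ matrix $O$, depending only on $F$. Its first $k$ columns span the columns of $F$, and its first $k+1$ columns span those of $(F:\iota_T)$.

(2) Set $d=s^{-1/2}(a\mathbb P_F\iota_T-U\phi F_1)$ and $\Lambda(u)=\exp(d^\intercal u-\|d\|^2/2)$.

(3) Draw a standard normal $T\times p$ matrix with columns $Z_j$. Mark column $j$, independently of the others, with probability $\min\{1,\pi\Lambda(Z_j)\}$, where $\pi=2m/p$.

(4) If at least $m$ columns are marked, pick $m$ of them uniformly and in random order. Replace them with $OY_1+d,\dots,OY_m+d$, where $Y_i$ is column $i$ of $Y$. Call the resulting matrix $H$, and use its rows as the controls.

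Steps (3) and (4) shift every column in the unknown support while hiding the shift among the other columns. They are in the spirit of the rejection sampling reductions of Brennan and Bresler (2020).

### A.3 Comparison with the FGX Conditions

The following two observations are not used in the proofs.

First, $C_h=\mathrm{Cov}(r_t,y_t)\theta^\intercal$ has rank one. The population sparse eigenvalue condition therefore fails, but $\chi$ can be taken $s$-sparse with $C_e$ exactly orthogonal to $(\iota_n:C_h)$. All three sparsity conditions of FGX hold. The average return variance is at most $1+n\phi^2\lesssim s\log p$, compared with the order $s$ that their moment bounds allow.

Second, the returns contain unpriced common variation that the factors do not explain. A larger zoo can absorb it. Write $f_t=\mathrm E(f_t\mid g_t,\psi^\intercal f_t)+B\varepsilon_t$, with $\varepsilon_t$ standard normal in $\mathbb R^{k-2}$. Append $p'$ independent standard normal controls $h_t'$, with data matrix $H'$. Then replace $\varepsilon_t$ by $G^\intercal h_t'$, where $G$ is drawn once with independent $\mathcal N(0,1/p')$ entries.

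This leaves $\lambda_g$ and Assumptions 1–3 unaffected. Given $H'$, each of the $k-2$ series changes from $\mathcal N(0,\mathbb I)$ to $\mathcal N(0,H'H'^\intercal/p')$. The total variation distance between $\mathcal N(0,\mathbb I)$ and $\mathcal N(0,\Sigma)$ is at most $\frac32\|\Sigma-\mathbb I\|_{\mathrm F}$ (Devroye et al., 2018). The distribution of the data thus changes by $O(\sqrt{nT^2/p'})$, which vanishes for large $p'$.

## Appendix B Technical Details and Proofs

### B.1 Notation

We use $\lesssim$ for inequality up to a constant depending only on $K,\kappa,\epsilon$. We use $\lesssim_p$ for the corresponding bound in probability, uniformly over $\mathcal P$. The abbreviation w.p.a.1 means "with probability approaching one", and TV denotes total variation distance.

We regard linear functions of $(x_t,v_t)$, modulo constants, as a Euclidean space with inner product $\langle\ell,\ell'\rangle=\mathrm{Cov}(\ell,\ell')$ and norm $|\ell|$. In this space, $\Pi_h$ is the projection on the span of the controls.

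By chi-squared tail bounds, there is an absolute constant $c_1>0$ such that, for large $n$, a $\mathrm{Beta}(k/2,(T-k)/2)$ variable falls outside $[n/(2T),2n/T]$ with probability at most $4e^{-c_1n}$. We fix

$$c=\min\{1/16,\ \kappa c_1/2,\ \epsilon^2/512\}.$$

Finally, $I$ is the size of the intersection of two independent uniform $s$-subsets of $\{1,\dots,m\}$. A union bound gives

$$P(I\ge i)\le\binom si(s/m)^i\le(s^2/m)^i/i!.\tag{B.1}$$

### B.2 Standard Results

**(F1)** With probability at least $1-2e^{-t^2/2}$, the singular values of a standard normal $N\times j$ matrix, $j\le N$, lie within $\sqrt j+t$ of $\sqrt N$ (Vershynin, 2012, Corollary 5.35).

**(F2)** For fixed $\ell,\ell'$ and an absolute constant $c_2>0$, Bernstein's inequality gives

$$P\big(|\langle\ell,\ell'\rangle_j-\langle\ell,\ell'\rangle|>t|\ell||\ell'|\big)\le2\exp\{-c_2N\min(t,t^2)\}.$$

**(F3)** Under Assumptions 1, 2, and 4, the time-series LASSO with penalty a large enough multiple of $\sqrt{\log p/T}$ satisfies $\|\widehat\eta-\eta\|_1\lesssim s\sqrt{\log p/T}$ w.p.a.1. This combines Bickel et al. (2009, Theorem 7.2) with the restricted eigenvalue bound of Raskutti et al. (2010).

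**(F4)** If $\mathrm{Var}(x_t)=\mathbb I$, then $W=\frac{N-k-1}N\widehat\Sigma_x^{-1}$ has mean $\mathbb I$, and each entry has variance at most $2/(N-k-3)$ (von Rosen, 1988). Moreover, $W$ is independent of $\bar x$, and its distribution is invariant under orthogonal conjugation.

### B.3 Proof of Main Theorems

*Proof of Theorem 3.* Generate data as in Appendix A.2, evaluate the estimator, and reject the null if $|\widehat\lambda_g-U\delta|\le\rho\delta$. Lemma 1 shows how to draw $F$, so all other steps take polynomial time.

Under the null, Lemma 3 shows that the data are independent of $U$, up to TV $o(1)$. An interval of length $2\rho$ that is independent of $U$ contains $U$ with probability at most $\rho$. This bounds the size.

Under the alternative, Lemma 3 shows that $(F,H,U)$ is within TV $o(1)$ of its distribution in Appendix A.1. By Lemma 2, the economy drawn there belongs to $\mathcal P$ w.p.a.1 and has $\lambda_g=U\delta$. Since $\delta\ge c\Delta$, the power bound follows. □

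*Proof of Theorem 1.* Apply the preceding test with $b=1$, which is admissible because $n\ge\kappa T$. A two-pass estimator sees $H$ only through $(F:\iota_T)^\intercal H$. By the choice of $O$, the test therefore depends on $Y$ only through its first $k+1$ rows.

Under both hypotheses, the first $k$ rows are standard normal and independent of row $k+1$. For that row, a Gaussian integral gives the chi-squared divergence of the alternative from the null:

$$\mathrm E\big[1-(1-1/T)^2(I/s)^2\big]^{-1/2}-1 .$$

The quantity inside the expectation equals $1$ if $I=0$, is at most $2$ if $I\le s/2$, and never exceeds $\sqrt T$. By (B.1) and $s^2/m\le p^{-\epsilon}$, the divergence is at most

$$p^{-\epsilon}+\sqrt T\,e^{-\epsilon S/2}\to0 .$$

Hence the power of the test exceeds its size by at most $o(1)$. The two bounds in Theorem 3 give the claim. □

*Proof of Theorem 2.* We have $\langle z,g\rangle=\sigma_z^2\in[1/K,K]$. By Lemma 5,

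$$\big|\max\{\widehat\Gamma(g),1/K\}-\sigma_z^2\big|\lesssim_p\tau,\qquad|\widehat\Gamma(q)-\langle z,q\rangle|\lesssim_p\tau|q| .$$

Since $|\langle z,q\rangle|\lesssim|q|$ and the denominator is at least $1/K$,

$$\widehat\lambda_g=\widetilde\lambda_g+\langle z,q\rangle/\sigma_z^2+O_p(\tau|q|).$$

Lemma 4 now gives $|\widehat\lambda_g-\lambda_g|\lesssim_pT^{-1/2}+\tau\sqrt{n/T}$. Substituting the two values of $\tau$ proves both rates.

In the convex version, the supremum in (1) is a multiple of a maximum over the $p$ controls. All optimizations are thus convex programs of polynomial size, and solutions with a small inverse-polynomial error suffice. □

*Proof of Corollary 1.* Use Theorem 3 with $\rho=1/4$, $\kappa=1$, and $b=T/n$. For the last claim, use the given $\kappa$ and $b=1$ instead. In both cases $A\le T^2/n\le T^{-2\epsilon}s^2$. Also $s^2/m\le T^{-\epsilon}$ and $m\le T^{1/\epsilon}$, so Hypothesis 1 applies. The error probabilities of the test sum to at most

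$$1/4+\sup_{P\in\mathcal P}P\big(|\widehat\lambda_g-\lambda_g|>c\Delta/4\big)+o(1),$$

and the conclusion follows. □

### B.4 Proof of Lemmas

**Lemma 1.** *The density (A.1) is integrable and has the following properties.*

*(i) Given $\psi$, the $f_t$ are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\Sigma=(\mathbb I+\psi\psi^\intercal/b')^{-1}$ and $\mu=(a/b')\Sigma\psi$.*

*(ii) Given $F$, we have $F\psi\sim\mathcal N(a\mathbb P_F\iota_T,\ b'\mathbb P_F)$.*

*(iii) We have $\psi_1=o_p(1)$ and, w.p.a.1,*

$$\kappa/4\le\psi^\intercal\Sigma\psi\le2,\qquad\|\mathbb P_F\iota_T\|^2\le2n,\qquad\|F_1\|^2\le2T.$$

*Proof of Lemma 1.* Completing the square in $F$ gives (i), and completing it in $\psi$ gives (ii).

Let $\nu=\|\psi\|^2/(b'+\|\psi\|^2)$ and $t_0=Ta^2/(2b')$. Then

$$\det\Sigma=1-\nu,\qquad\psi^\intercal\Sigma\psi=b'\nu,\qquad\mu^\intercal\Sigma^{-1}\mu=a^2\nu/b'.$$

Integrating out $F$ leaves a density for $\psi$ proportional to $(1-\nu)^{T/2}e^{t_0\nu}$. So $\psi$ has a uniform direction, and polar coordinates show that $\nu$ has density proportional to

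$$\nu^{k/2-1}(1-\nu)^{(T-k)/2-1}e^{t_0\nu},\qquad0<\nu<1.\tag{B.2}$$

This proves integrability. It also shows how to sample: draw $\nu$, then $\psi$, then $F$.

Integrating out $\psi$ instead leaves a density for $F$ proportional to

$$e^{-\|F\|_{\mathrm F}^2/2}\det(F^\intercal F)^{-1/2}e^{t_0\nu'},\qquad\nu'=\|\mathbb P_F\iota_T\|^2/T.$$

Without the last factor, this density is invariant under rotations of $\mathbb R^T$, which makes $\nu'$ a $\mathrm{Beta}(k/2,(T-k)/2)$ variable. Hence $\nu'$ also has density (B.2).

Because $b'\ge b/2\ge\kappa T/(2n)$ and $S\le n$, we have $t_0\le cn/\kappa\le c_1n/2$. The exponential factor in (B.2) increases any probability by a factor of at most $e^{t_0}$. Therefore both $\nu$ and $\nu'$ lie in $[n/(2T),2n/T]$ w.p.a.1, which gives the first two bounds in (iii).

On this event $\|\psi\|^2=b'\nu/(1-\nu)\le3$. Since $k\to\infty$, spherical symmetry gives $\psi_1=o_p(1)$. Finally, $\Sigma_{11}\le1$ and $\mu_1^2\le a^2/b'\le1/8$, so Chebyshev's inequality gives the bound on $\|F_1\|^2$. □

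**Lemma 2.** *W.p.a.1 over $(\psi,\theta,U)$, the economy of Appendix A.1 belongs to $\mathcal P$ and has $\lambda_g=U\delta$.*

*Proof of Lemma 2.* All moments are conditional on the parameters.

*Pricing and sparsity.* Since $y_t=\theta^\intercal h_t$ and $\mathrm{Cov}(f_t,\,y_t+U\phi g_t)=\Sigma\psi$, Lemma 1(i) gives the pricing equation with

$$\gamma_0=0,\qquad\lambda_h=(a/b')\theta,\qquad\lambda_g=Ua\phi/b'=U\delta.$$

The part of $h_t$ orthogonal to $\theta$ is independent of $(f_t,y_t)$, so $\eta$ is also a multiple of $\theta$. This gives Assumption 1.

*Conditioning.* We have $\Sigma\psi=(1-\nu)\psi$ and $\Sigma_{11}=1-\psi_1^2/(b'+\|\psi\|^2)$. Since $\phi\to0$ and $\psi_1=o_p(1)$,

$$\mathrm{Var}\big((g_t,y_t)^\intercal\big)=\mathrm{diag}(1,\psi^\intercal\Sigma\psi)+o_p(1).$$

The other eigenvalues of $\mathrm{Var}(v_t)$ equal one. Thus all eigenvalues lie in $[\kappa/5,3]$ w.p.a.1. Also $\|\lambda\|\le2\sqrt{2c}\le1$. This gives Assumption 2.

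*Replication.* Let $y_t^0=\psi^\intercal f_t-U\phi g_t$, $V=\mathrm{Var}(y_t^0)$, and $\gamma=\mathrm{Cov}(g_t,y_t^0)$. The variable $z_t^0=g_t-(\gamma/V)y_t^0$ is the return on a zero-cost portfolio. It is uncorrelated with $h_t$, and its variance $\sigma_0^2$ equals its covariance with $g_t$.

It follows that $e_t=(\sigma_z^2/\sigma_0^2)(z_t^0-\mathrm Ez_t^0)-z_t$ is uncorrelated with $v_t$. Its variance is

$$\frac{\sigma_z^2}{\sigma_0^2}(\sigma_z^2-\sigma_0^2)=\frac{\sigma_z^2}{\sigma_0^2}\,\gamma^2\Big(\frac1V-\frac1{V+1/T}\Big)=o_p(1/T),$$

because $\gamma=o_p(1)$ and $V\ge\kappa/5$ w.p.a.1. This gives Assumption 3. □

**Lemma 3.** *Consider $(F,H,U)$ generated in Appendix A.2. Under the null, its distribution is within TV $o(1)$ of one in which $H$ is standard normal and $F,H,U$ are independent. Under the alternative, it is within TV $o(1)$ of the distribution in Appendix A.1.*

*Proof of Lemma 3.* Condition on $(F,U)$. By Lemma 1(iii), we may assume

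$$\|d\|^2\le2s^{-1}(2na^2+2T\phi^2)=8c\log p .$$

All bounds below are uniform on this event.

*Marked columns.* If $Z\sim\mathcal N(d,\mathbb I)$, then $\log\Lambda(Z)\sim\mathcal N(\|d\|^2/2,\|d\|^2)$. For large $p$, we have $\log(1/\pi)-\|d\|^2/2\ge(\epsilon/4)\log p$. Hence

$$P(\pi\Lambda(Z)>1)\le p^{-\epsilon^2/(256c)}\le p^{-2}.$$

Let $\pi'$ be the probability that a column is marked, and let $M$ be the distribution of a marked column. The measure $\pi'M$ is dominated by $\pi\mathcal N(d,\mathbb I)$, and the two agree on $\{\pi\Lambda\le1\}$. Therefore

$$1-p^{-2}\le\pi'/\pi\le1,\qquad\mathrm{TV}(M,\mathcal N(d,\mathbb I))\le p^{-2}.\tag{B.3}$$

The number of marks is $R\sim\mathrm{Bin}(p,\pi')$. Its mean is $(2+o(1))m$, so $R\ge m$ w.p.a.1.

*The null.* The inserted columns are i.i.d. $\mathcal N(d,\mathbb I)$. Given the marks, the columns they replace are i.i.d. with distribution $M$. By (B.3), $H$ is within TV $mp^{-2}$ of the original standard normal matrix, whose distribution does not depend on $(F,U)$.

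*The alternative.* We first describe the target distribution. In Appendix A.1, Lemma 1(ii) shows that, given $(F,U,\theta)$,

$$H\theta\sim\mathcal N\big(\sqrt s\,d,\ b\,\mathbb P_F+T^{-1}(\mathbb I-\mathbb P_F)\big).$$

The component of $H$ orthogonal to $\theta$ is independent and standard normal on that subspace. Thus the $s$ columns in the support have exactly the joint distribution of the vectors $OY_i+d$, with $i$ ranging over the planted support. The other $p-s$ columns are independent standard normal.

In Appendix A.2, symmetry implies that the planted columns land on a uniformly distributed set $J$, independent of $R$. Given $J$, they have the required distribution and are independent of the remaining columns.

The other $m-s$ inserted columns are i.i.d. $\mathcal N(d,\mathbb I)$. We replace them by draws from $M$, at a cost of at most $mp^{-2}$ in TV. Outside $J$, a uniformly chosen set of $R-s$ columns then has distribution $M$, and the rest have the distribution of an unmarked column. If this count were instead $R'\sim\mathrm{Bin}(p-s,\pi')$, these columns would be independent standard normal.

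It remains to compare the counts. In distribution, $R-s=R'-R''$, where $R''$ is independent of $R'$ and lies in $[0,s]$. Shifting a unimodal distribution on the integers by one moves it in TV by its largest point mass. Hence

$$\mathrm{TV}(R-s,R')\le s\max_iP(R'=i)\lesssim s/\sqrt m\to0 .\qquad\square$$

**Lemma 4.** *Under Assumptions 1–4, we have $|q|\lesssim_p\sqrt{n/T}$ and*

$$\big|\langle z,q\rangle-\sigma_z^2(\lambda_g-\widetilde\lambda_g)\big|\lesssim_pT^{-1/2}.$$

*Proof of Lemma 4.* Neither $\widetilde\lambda$ nor $q$ changes under a nonsingular linear transformation of $x_t$. We may therefore assume $\mathrm{Var}(x_t)=\mathbb I$. Write $C=\mathrm{Cov}(x_t,v_t)$. Then $\mathrm Ex_t=C\lambda$ and $\|C\lambda\|^2\le\mathrm{Var}(\lambda^\intercal v_t)\le K^3$.

*Block 1.* Sort the entries of any $\vartheta\in\Theta$ by magnitude and cut them into groups of $2s$. This writes $\vartheta$ as a sum of $2s$-sparse vectors whose norms total at most $\|\vartheta\|+\|\vartheta\|_1/\sqrt{2s}\le2K$.

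Now apply (F2) on $1/4$-nets of the unit sphere of $\mathbb R^k$ and of each $2s$-dimensional coordinate sphere. The logarithm of the number of pairs is $O(n+S)=O(n)$, so

$$\sup_{\vartheta\in\Theta}\|(\widehat C-C)\vartheta\|\lesssim_p\sqrt{n/T}.$$

Also $\|\bar x-C\lambda\|\lesssim_p\sqrt{n/T}$. By (F1), the eigenvalues of $\widehat\Sigma_x$ lie in $[1/4,9/4]$ w.p.a.1. Since $\lambda\in\Theta$, optimality gives $\|\bar x-\widehat C\widetilde\lambda\|\le3\|\bar x-\widehat C\lambda\|$. Hence $\alpha=C(\lambda-\widetilde\lambda)$ satisfies $\|\alpha\|\lesssim_p\sqrt{n/T}$.

*Block 2.* Condition on block 1 and decompose

$$\widehat\alpha-\alpha=(W-\mathbb I)\bar x+(\bar x-C\lambda)-(\widehat\Sigma_x^{-1}\widehat C-C)\widetilde\lambda .$$

Fix a unit vector $u$. For the first term, split $\bar x$ into its components along and orthogonal to $u$. By (F4),

$$\mathrm E\big(u^\intercal(W-\mathbb I)\bar x\big)^2\lesssim\mathrm E\|\bar x\|^2/T\lesssim1/T.$$

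The second term has mean zero and covariance $\mathbb I/(N+1)$. The third is the error of the OLS slope of $\widetilde\lambda^\intercal v_t$ on $x_t$. It has mean zero and covariance at most $K^3\mathbb I/(N-k-1)$. Therefore

$$\mathrm E\big(u^\intercal(\widehat\alpha-\alpha)\big)^2\lesssim1/T.\tag{B.4}$$

Summing (B.4) over an orthonormal basis gives $|q|=\|\widehat\alpha\|\lesssim_p\sqrt{n/T}$.

By Assumption 3, $z+e=w_x^\intercal x$ for a fixed vector $w_x$ with $\|w_x\|^2\le2K$. Then (B.4) gives

$$\langle z+e,q\rangle=w_x^\intercal\alpha+O_p(T^{-1/2}),\qquad w_x^\intercal\alpha=\langle z+e,(\lambda-\widetilde\lambda)^\intercal v\rangle=\sigma_z^2(\lambda_g-\widetilde\lambda_g).$$

Finally, $|\langle e,q\rangle|\le\sqrt{K/n}\,|q|\lesssim_pT^{-1/2}$. □

**Lemma 5.** *Under Assumptions 1–4, both versions of the estimator satisfy $|\widehat\Gamma(y)-\langle z,y\rangle|\lesssim_p\tau|y|$ for $y\in\{q,g\}$.*

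*Proof of Lemma 5.* The coefficients of $y$ are fixed given blocks 1 and 2. With $\ell_0=\widehat z-z$,

$$\widehat\Gamma(y)-\langle z,y\rangle=\big(\langle z,y\rangle_3-\langle z,y\rangle\big)+\big(\langle\ell_0,y\rangle_3-\widehat\omega^\intercal\ell_0^{(4)}\big)-\widehat\omega^\intercal z^{(4)}.$$

The first term is $O_p(T^{-1/2}|y|)$. The weights use block 4 only through the controls, which are independent of $z$. The last term is therefore $O_p(T^{-1/2}\|\widehat\omega\|)$.

Since $\tau\ge T^{-1/2}$, it suffices to establish two facts: $\ell_0$ lies in a constant multiple of $\mathcal D$ w.p.a.1, and some $\omega$ gives (1) a value of order $O_p(\tau|y|)$.

*Convex version.* The first fact is (F3). For the second, take $\omega=(\Pi_hy)^{(4)}$, so that $\|\omega\|\lesssim_p|y|$. Since $\langle h_i,y\rangle=\langle h_i,\Pi_hy\rangle$ for each control $h_i$, (F2) gives

$$\max_{i\le p}\big|\langle h_i,y\rangle_3-\langle h_i,\Pi_hy\rangle_4\big|\lesssim_p|y|\sqrt{\log p/T}.$$

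The supremum in (1) is therefore $O_p(|y|S/T)$.

*Exhaustive version.* Assumption 2 gives $\|\eta\|\le K$, and Assumption 3 gives $|e|_1^2\le2K/n$ w.p.a.1. Hence $z\in\mathcal Z$ and $\ell_0\in\mathcal D$ w.p.a.1.

Let $L=\Pi_h\,\mathrm{span}(x)$, a fixed subspace of dimension at most $k$. For each set $J$ of $2s$ controls, consider the subspaces $\mathrm{span}(x,g,h_J)$ and $L+\mathrm{span}(h_J)$. Their dimensions are at most $n+2s\le(1/5+o(1))N$, and there are $e^{o(T)}$ of them. By (F1) with $t=\sqrt N/25$ and a union bound, w.p.a.1,

$$\tfrac12|\ell|\le|\ell|_j\le\tfrac32|\ell|\tag{B.5}$$

on all these subspaces and in all four blocks.

By (B.5) in block 1, every element of $\mathcal Z$ is within population distance $O(n^{-1/2})$ of $\mathrm{span}(x)$. The same then holds for every $\ell\in\mathcal D$. Since $\Pi_h$ fixes $\ell$ and contracts distances, $\ell$ is also within $O(n^{-1/2})$ of $L$. Thus

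$$\ell=\ell_L+\ell_\perp,\qquad\ell_L\in L,\qquad|\ell_\perp|\lesssim n^{-1/2},$$

where $\ell_\perp\in L+\mathrm{span}(h_J)$ for some $J$.

Let $y^*\in L$ solve $\langle\ell,y^*\rangle_4=\langle\ell,y\rangle_3$ for all $\ell\in L$. It exists by (B.5). Moreover,

$$|y^*|_4^2=\langle y^*,y\rangle_3\le3|y^*|_4|y|_3,$$

so $|y^*|_4\lesssim_p|y|$. Take $\omega=(y^*)^{(4)}$. The contribution of $\ell_L$ to (1) vanishes. By (B.5), uniformly over $\mathcal D$,

$$\big|\langle\ell_\perp,y\rangle_3-\langle\ell_\perp,y^*\rangle_4\big|\lesssim_pn^{-1/2}|y| .\qquad\square$$

### B.5 Proof of Propositions

*Proof of Proposition 1.* In Feng et al. (2019), returns follow $r_t=\mathrm Er_t+\beta_gg_t+\beta_hh_t+u_t$, with centered factors and $\beta_g=\mathrm{Cov}(r_t,z_t)/\sigma_z^2$. Their Assumption B.5 bounds the $\ell_1$ norm of each row of $\beta_h$ by $O(s)$. It also bounds the entries of $C_g$, $C_h$, $\mathrm{Cov}(r_t,z_t)$, $\mathrm{Var}(v_t)$, and $\mathrm{Var}(u_t)$ by a constant. Hence

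$$\mathrm{Var}(r_{it})=\beta_{g,i}C_{g,i}+\beta_{h,i}^\intercal C_{h,i}+\mathrm{Var}(u_{it})=O(s).$$

Their Assumption B.3 provides $K_1>0$ and $l_n\to\infty$ such that, w.p.a.1, $\widehat C_J^\intercal\widehat C_J\succeq nK_1\mathbb I$ whenever $|J|\le l_ns$. Here $\widehat C_J$ contains the sample covariances of returns with the controls in $J$.

Fix $J$ of size $j=p\wedge\lfloor l_ns\rfloor$. On this event, the sample covariance matrix $\widehat\Sigma_J$ of these controls is nonsingular. The joint sample covariance matrix of returns and controls is positive semidefinite, so

$$\mathrm{Tr}\,\widehat\Sigma_r\ge\mathrm{Tr}\big(\widehat\Sigma_J^{-1}\widehat C_J^\intercal\widehat C_J\big)\ge nK_1\mathrm{Tr}\,\widehat\Sigma_J^{-1}\ge nK_1j^2/\mathrm{Tr}\,\widehat\Sigma_J .$$

Markov's inequality gives $\mathrm{Tr}\,\widehat\Sigma_r=O_p(ns)$ and $\mathrm{Tr}\,\widehat\Sigma_J=O_p(j)$. Hence $j=O(s)$. Since $l_n\to\infty$, this forces $p=O(s)$. □

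*Proof of Proposition 2.* Let $\mathsf h_i$ be the orthonormal Hermite polynomials. Given $\theta$, the Hermite expansion of the distribution of row $t$ has no odd terms. Its term of degree $2j$ is the function

$$u\mapsto(b_t-1)^j\,2^{-j}\binom{2j}j^{1/2}\mathsf h_{2j}(\theta^\intercal u).$$

Under the null, $\mathsf h_{2j}(\theta^\intercal u)$ and $\mathsf h_{2j}(\theta'^\intercal u)$ have inner product $(\theta^\intercal\theta')^{2j}$. Let $D_0\le s/\sqrt{2A}$ be the degree of $\varphi$. The Cauchy–Schwarz inequality and $4^{-j}\binom{2j}j\le1$ give

$$\frac{(\mathrm E_1\varphi-\mathrm E_0\varphi)^2}{\mathrm{Var}_0(\varphi)}\le\sum_{1\le j\le D_0/2}\mathrm E(I/s)^{2j}\sum_{j_1+\dots+j_T=j}\ \prod_t(b_t-1)^{2j_t}\le\sum_{1\le j\le D_0/2}A^j\,\mathrm E(I/s)^{2j}.$$

By (B.1), $\mathrm EI^{2j}\le(s^2/m)\sum_{i\ge1}i^{2j}/i!$. By Dobinski's formula, the last sum is $e$ times the number of partitions of $2j$ objects, so it is at most $3(2j)^{2j}$. The displayed ratio is therefore at most

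$$(3s^2/m)\sum_{j\ge1}(AD_0^2/s^2)^j\le3s^2/m.\qquad\square$$
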